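# Estimating the signal-to-noise ratio of any light-tailed zero-entropy signal in linear noise of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the signal-to-noise ratio (SNR) of a time series usually rest on a model for the signal, such as smoothness. We show that no such model is needed when the noise is linear. One statistic consistently estimates the signal power and the noise power for every zero-entropy signal with tails lighter than all Gaussian tails, and every linear noise with finite variance. The filter, the innovation law and the memory of the noise are unknown and otherwise unrestricted. The signal itself and the distribution of the blockwise SNR are also recovered. The results extend to nonlinear noise whose polynomial degree has a known bound, under a decay condition that allows every power-law memory. Consistency becomes impossible if the bound on the degree is dropped, if signals with Gaussian tails are admitted, or if any positive entropy is admitted. No rate of convergence can be guaranteed, and the estimator is not computationally efficient.

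## 1 Introduction

The signal-to-noise ratio compares the structured part of a record with its random part. Suppose that we observe

$$Y_i=s_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the nonrandom signal $s=s^{(n)}\in\mathbb R^n$ may depend on $n$, and $\{\varepsilon_i\}_{i\in\mathbb Z}$ is stationary with mean zero and variance $\sigma^2>0$. Write $\operatorname{var}(x)=n^{-1}\sum_i(x_i-\bar x)^2$. The signal power and the SNR in decibels are

$$P_n=\operatorname{var}(s),\qquad \mathrm{SNR}_n=10\log_{10}(P_n/\sigma^2). \tag{2}$$

To estimate (2) one needs a principle that tells signal from noise. Giordano and Coretto (2020) use smoothness, as is usual in regression with dependent errors (Hall and Hart, 1990). Their signal is a twice continuously differentiable function of $i/n$. Their noise is either strongly mixing or linear with long memory. They seek the widest setting in which the SNR can be estimated, and regard a universal method as out of reach.

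Smoothness in $i/n$ is a severe restriction for the audio, radar and EEG records that motivate the problem. A longer recording of a tone contains more oscillations, and does not sample a fixed curve more finely. What trends, tones, chirps and pulse trains share is *zero entropy*: they can be encoded accurately at an arbitrarily low bit rate. Furstenberg (1967) showed that this property identifies the decomposition. An integrable stationary signal of zero entropy is a function of its sum with integrable, completely nondeterministic noise. See Furstenberg, Peres and Weiss (1995) and Garbit (2011) for extensions.

Identification does not provide an estimator, because Furstenberg's filter depends on the unknown laws. A zero-entropy signal can imitate white noise for an arbitrarily long time. Conversely, narrow-band noise can carry substantial power at a very low bit rate. The closest statistical results avoid this difficulty through prior information.

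- Lev, Peled and Peres (2015) and McGoff and Nobel (2020) recover signals from a known family in independent noise.
- Compression filters (Natarajan, 1995; Donoho, 2002) must be tuned to the noise level, which is the quantity sought here.
- Matias (2002) and Butucea and Matias (2005) estimate the scale of independent noise of known shape.
- Gassiat, Le Corff and Lehéricy (2022) allow an unknown noise law for light-tailed multivariate signals, but require independent noise components.

To our knowledge, no consistent SNR estimator was available for unrestricted zero-entropy signals in coloured noise of unknown law. We construct one, for signals with tails lighter than all Gaussian tails. It computes the least power that can remain after an independent noise is split off from the empirical law of the record. The results are as follows.

1. The estimator is consistent for every linear noise with finite variance. This includes the whole long-memory class of Giordano and Coretto. It is also consistent for nonlinear noise of degree at most a given $p$, under a weak decay condition (Theorem 1).
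2. Under the same assumptions, the signal is recovered in mean square, and so is the distribution of the blockwise signal and noise amplitudes (Theorem 2 and Corollary 2).
3. For their strongly mixing class no consistent estimator exists, even for bounded, slowly varying signals. The conditions on the tails and on the entropy of the signal are also sharp (Theorem 3).

Thus the obstacle to a universal method is unrestricted nonlinearity of the noise. Long memory alone is harmless.

The proof rests on a property of weak limits. A sequence of noises of bounded degree can converge to a process with a zero-entropy component. We show that such a component, if nonzero, cannot have tails lighter than all Gaussian tails. It therefore cannot absorb any part of the signal. For linear processes, limits were described by Bickel and Bühlmann (1996). For general degree we prove a qualitative version, on arbitrary product spaces, of the theorem of Dinur, Friedgut, Kindler and O'Donnell (2007) on bounded functions of low degree.

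Section 2 states the assumptions and Section 3 defines the procedure. Sections 4 and 5 contain the consistency results, Section 6 the impossibility results, and Section 7 some final remarks. Proofs are collected in the Appendix.

## 2 Setup and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The *$L$-blocks* of $x\in\mathbb R^n$ are $(x_1,\dots,x_L)$, $(x_{L+1},\dots,x_{2L})$, and so on. An incomplete last block is disregarded.

**A1 (zero entropy).** For every $\eta>0$ there is an $L$ such that, for all large $n$, some $x\in\mathbb R^n$ with $|s-x|^2\le\eta n$ has at most $e^{\eta L}$ distinct $L$-blocks.

**A2 (light tails).** For every $\lambda>0$, $\limsup_n n^{-1}\sum_{i=1}^n\exp(\lambda s_i^2)<\infty$.

Assumption A1 is a mean-square version of the complete determinism of Weiss and Kamae (see Kamae, 1973). The dependence of $L$ on $\eta$ is arbitrary and unknown. Any multiple of a valid $L$ is also valid. Assumption A2 holds for bounded signals, and the bound need not be known.

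Under A2, assumption A1 holds for every *slowly varying* signal, meaning that $n^{-1}\sum_i(s_{i+1}-s_i)^2\to0$. Indeed, constant blocks with values in a finite grid suffice. It also holds for sinusoids with slowly drifting amplitude and frequency, for polynomial-phase signals, and for continuous observations of a compact dynamical system of zero topological entropy. The class defined by A1 and A2 is closed under sums.

To describe the noise, let $\{a_l\}_{l\in\mathbb Z}$ be i.i.d. and uniform on $[0,1]$. Any i.i.d. sequence in a Polish space can be generated coordinatewise from these. Every square-integrable $F(a)$ has an orthogonal Hoeffding decomposition $F=\sum_AF_A$ over finite sets $A\subset\mathbb Z$. The term $F_A$ depends only on $(a_l)_{l\in A}$ and has mean zero in each of these variables. We say that $F$ has *degree at most $p$* if $F_A=0$ whenever $\#A>p$.

**A3 (noise).** $\varepsilon_i=F((a_{i+l})_{l\in\mathbb Z})$, where $F$ has mean zero, variance $\sigma^2\in(0,\infty)$ and degree at most a known $p$.

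Degree one means that $\varepsilon_i=\sum_jg_j(a_{i-j})$ for centred functions $g_j$. This covers all linear processes with square-summable coefficients and finite-variance innovations, causal or not. It also covers independent sums of such processes, and shot noise with random pulse shapes. Degree $p$ covers polynomials of degree $p$ in linear processes with $2p$ moments, and increments of Hermite processes of order $p$.

Put $\varepsilon_i^N=\mathrm E(\varepsilon_i\mid a_l,\ |l-i|\le N)$ and $\theta(N)=\|\varepsilon_0-\varepsilon_0^N\|_2$. Then $\theta(N)\to0$. The procedure uses a tolerance $\delta_n>0$.

**A4 (tolerance).** $\delta_n\to0$ and $n^{1/4}\delta_n\to\infty$. In addition, either (i) the noise has degree one, or (ii) $\theta(\lfloor\sqrt n\rfloor)=o(\delta_n)$.

The choice $\delta_n=1/\log n$ serves all noises of degree one, however slowly their dependence decays. It also serves all noises with $\theta(N)=O(N^{-\gamma})$ for some unknown $\gamma>0$.

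## 3 The splitting procedure

For $x\in\mathbb R^n$, let $\mu_x$ be the stationary law on $\mathbb R^{\mathbb Z}$ obtained by extending $x$ periodically and applying a uniformly random shift. Its $d$-dimensional marginal is the empirical distribution of the cyclic subsamples of $x$ of length $d$.

For a stationary law $\mu$ and $t\in\mathbb R^d$, let $\varphi_\mu(t)$ be the characteristic function of $d$ consecutive coordinates. With $\gamma_d$ the standard normal law on $\mathbb R^d$, define

$$\rho(\mu,\mu')=\sum_{d\ge1}2^{-d}\int|\varphi_\mu(t)-\varphi_{\mu'}(t)|\,\gamma_d(dt).$$

Convergence in $\rho$ is equivalent to weak convergence. One direction follows from dominated convergence. For the other, Fourier inversion shows that the marginal densities converge after adding independent standard normal variables.

Let $\mathcal Q_p$ be the set of laws of the processes in A3, together with the zero process. Let $v(Q)$ be the marginal variance of $Q$, and let $\mu*Q$ be the law of an independent sum.

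For the reconstruction step we need a finite set $\mathcal X_n\subset\mathbb R^n$. A vector belongs to it if, for some $L\le\max(1,\log\log n)$, its entries lie in $L^{-1}\mathbb Z\cap[-L,L]$ and vanish after the last complete $L$-block. Let $h(x)$ be the minimum, over such $L$, of $L^{-1}\log(\text{number of distinct }L\text{-blocks of }x)$.

> **Algorithm 1: splitting off the noise**
>
> *Input:* the record $Y$, the degree $p$ and the tolerance $\delta_n$.
>
> 1. Compute
> $$\hat P_n=\inf\big\{\operatorname{var}(x):\ x\in\mathbb R^n,\ Q\in\mathcal Q_p,\ v(Q)<\operatorname{var}(Y)+1,\ \rho(\mu_Y,\mu_x*Q)<\delta_n\big\}. \tag{3}$$
> 2. Set $\hat\sigma_n^2=\operatorname{var}(Y)-\hat P_n$ and $\widehat{\mathrm{SNR}}_n=10\log_{10}(\hat P_n/\hat\sigma^2_n)$.
> 3. Let $\hat s$ minimize $h(x)+\big(n^{-1}|Y-x|^2-\hat\sigma_n^2\big)_+$ over $\mathcal X_n$.
>
> *Output:* $\hat P_n$, $\hat\sigma_n^2$, $\widehat{\mathrm{SNR}}_n$ and $\hat s$.

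The choice $x=Y$ with zero noise is feasible, so $0\le\hat P_n\le\operatorname{var}(Y)$. The constraints are open in $(x,F)\in\mathbb R^n\times L^2$. Hence the infimum can be taken over a countable dense set, and $\hat P_n$ is measurable.

Minimizing a functional over a shrinking neighbourhood of the empirical law is a device of Donoho (1988). Step 3 is a compression filter in the spirit of Natarajan (1995) and Donoho (2002), with the noise level supplied by Step 1.

## 4 Consistency of the SNR statistic

**Theorem 1.**

*(a) Assume A1–A4. Then $\hat P_n-P_n\to0$ and $\hat\sigma_n^2\to\sigma^2$ in probability. If also $\liminf_nP_n>0$, then*
$$\widehat{\mathrm{SNR}}_n-\mathrm{SNR}_n\xrightarrow{\ p\ }0 .$$

*(b) Assume only A3 and A4, with A4(ii). Then $\inf_{s\in\mathbb R^n}\Pr(\hat P_n\le P_n)\to1$.*

By part (b), $\hat P_n$ is an asymptotic lower confidence bound for the power of any signal. By part (a), the bound is asymptotically exact for light-tailed signals of zero entropy. The simplest case is the following.

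**Corollary 1.** *Take $p=1$ and $\delta_n=1/\log n$. The conclusions of Theorem 1(a) hold for every bounded signal satisfying A1 and every nonzero noise $\varepsilon_i=\sum_{j\in\mathbb Z}\psi_j\xi_{i-j}$, where $\sum_j\psi_j^2<\infty$ and the $\xi_j$ are i.i.d. with mean zero and finite variance.*

**Remark 1.** Signal and noise need not differ in their spectra or in their marginal laws. For irrational $\alpha$, the chirp $s_i=\cos(2\pi\alpha i^2)$ has a flat limiting spectrum and an arcsine marginal. Corollary 1 applies when the noise is i.i.d. with the same marginal.

**Remark 2.** A consistent estimate of the noise power cannot be obtained by declaring that everything of low entropy is signal. The noise $k^{-1/2}(\xi_{i+1}+\dots+\xi_{i+k})$ has fixed power, yet its bit rate at any fixed accuracy tends to zero as $k\to\infty$. Its marginal law, however, tends to a Gaussian law, and A2 excludes such a component from the signal. Lemma 6 shows that a tail obstruction of this kind arises for every sequence of noises of bounded degree.

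## 5 Signal reconstruction and the distribution of the blockwise SNR

**Theorem 2.** *Assume A1–A4. Then $n^{-1}|\hat s-s|^2\to0$ in probability.*

In applications the SNR is often computed on many windows, and the distribution of the resulting values is reported. The subsampling algorithm of Giordano and Coretto (2020) produces a distribution of this kind. For a block length $b$ and $1\le t\le n-b+1$, define the amplitudes

$$U_{b,t}=\Big(\frac1b\sum_{i=t}^{t+b-1}s_i^2\Big)^{1/2},\qquad V_{b,t}=\Big(\frac1b\sum_{i=t}^{t+b-1}\varepsilon_i^2\Big)^{1/2}.$$

The blockwise SNR is $20\log_{10}(U_{b,t}/V_{b,t})$. Define $\hat U_{b,t}$ and $\hat V_{b,t}$ in the same way from $\hat s$ and $Y-\hat s$.

**Corollary 2.** *Assume A1–A4. Then*
$$\max_{1\le b\le n/2}\ \frac1{n-b+1}\sum_t\big[(\hat U_{b,t}-U_{b,t})^2+(\hat V_{b,t}-V_{b,t})^2\big]\xrightarrow{\ p\ }0 .$$
*If $b\to\infty$ and $b\le n/2$, the Lévy distance between the empirical distributions of $\{\hat U_{b,t}/\hat V_{b,t}\}_t$ and $\{U_{b,t}/V_{b,t}\}_t$ tends to zero in probability.*

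## 6 Sharpness of the assumptions

Call an estimator $T_n=T_n(Y)$ *consistent on a class* if $T_n-\mathrm{SNR}_n\to0$ in probability for each pair of signal and noise in the class with $\liminf_nP_n>0$.

**Theorem 3.** *No estimator is consistent on any one of the following classes.*

*(a) Slowly varying signals bounded by 2, with noises bounded by 2 for which $F$ depends on finitely many coordinates.*

*(b) For a given $\lambda>0$, however large: slowly varying signals satisfying the bound in A2 for that $\lambda$, with Gaussian moving average noises of finite order.*

*(c) For a given $h_0>0$, however small: signals bounded by 2 that satisfy A1 with $e^{h_0L}$ in place of $e^{\eta L}$, with bounded i.i.d. noises.*

*Moreover:*

*(d) For any $r_n\downarrow0$, no estimator has error $O_p(r_n)$ for all bounded, slowly varying signals with $\liminf_nP_n>0$ and all bounded i.i.d. noises.*

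**Remark 3.** Each noise in (a) satisfies A3 for some $p$, and has $\theta(N)=0$ for large $N$. So there is a consistent estimator for every fixed degree, but none for all degrees at once. These noises are bounded and finitely dependent, so they belong to the short-range class of Giordano and Coretto (2020). For that class some quantitative restriction on the signal, such as their smoothness assumption, is indispensable.

## 7 Conclusions and final remarks

In linear noise with finite variance, zero entropy and light tails of the signal suffice to estimate the SNR, the signal and the distribution of the blockwise SNR. The same holds for noise of known bounded degree under A4(ii). Theorem 3 shows that the conditions on entropy, tails and degree cannot be relaxed in the ways stated there, and that no rate can be attached to the conclusion.

Two questions remain open. We do not know whether A4(ii) is needed when $p\ge2$. We also have no efficient algorithm for (3), and for that reason we report no numerical experiments.

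## Appendix

Constants $c,C>0$ may change from line to line. For $I\subset\mathbb Z$, let $\mathrm E_I$ integrate out $(a_l)_{l\in I}$, and put $\Delta_I=1-\mathrm E_I$ and $\Delta_l=\Delta_{\{l\}}$. These operators are commuting orthogonal projections, and $\Delta_IG=\sum_{A\cap I\ne\emptyset}G_A$. We write $G^{>p}=\sum_{\#A>p}G_A$.

The first lemma shows that a splitting close to the true one is feasible in (3).

**Lemma 1.** *Assume A3, and let $Q_\varepsilon$ and $Q^N$ be the laws of $\varepsilon$ and $\varepsilon^N$. The following hold for every $s\in\mathbb R^n$, with an absolute constant $C$.*

*(a) $\mathrm E\,\rho(\mu_Y,\mu_s*Q_\varepsilon)\le C\{\theta(\lfloor\sqrt n\rfloor)+n^{-1/4}\}$.*

*(b) If the noise has degree one, there is a nonrandom $N\ge\sqrt n$ such that $x=Y-\varepsilon^N$ satisfies $\mathrm E\,\rho(\mu_Y,\mu_x*Q^N)\le C(1+\sigma)n^{-1/4}$.*

*Proof.* Fix $t\in\mathbb R^d$ and write $|t|_1=\sum_k|t_k|$. Windows that wrap around the end of the record contribute $O(d/n)$ to the characteristic functions and can be ignored.

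(a) Let $N=\lfloor\sqrt n\rfloor$. Replacing $\varepsilon$ by $\varepsilon^N$ changes each of the two characteristic functions by at most $|t|_1\theta(N)$ in $L^1$. Their difference is then an average of bounded, centred, $(2N+d)$-dependent variables. Its variance is at most $C(N+d)/n$. Integrate over $t$ and sum over $d$.

(b) Write $\varepsilon_i=\sum_jg_j(a_{i-j})$ and $I_i=[i-N,i+N]$. Define

$$\alpha_i=\sum_{k=1}^dt_k\sum_{l\in I_i}g_{i+k-l}(a_l),\qquad \beta_i=\sum_{k=1}^dt_kY_{i+k}-\alpha_i .$$

Then $\alpha_i$ depends only on the sites in $I_i$, and $\beta_i$ only on the other sites. Moreover,

$$\Big\|\alpha_i-\sum_kt_k\varepsilon^N_{i+k}\Big\|_2\le|t|_1\,b_{N,d},\qquad b_{N,d}^2=\sum_{j:\,||j|-N|\le d}\|g_j\|_2^2 .$$

Let $M=\lfloor\sqrt n\rfloor$. The average of $b_{N,d}^2$ over $M<N\le2M$ is at most $(2d+1)\sigma^2/M$. We can therefore choose $N$ in this range with $\sum_d2^{-d}d\,b_{N,d}\le C\sigma n^{-1/4}$.

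Up to an $L^1$ error of $2|t|_1b_{N,d}+O(d/n)$, the difference $\varphi_{\mu_Y}(t)-\varphi_{\mu_x}(t)\varphi_{Q^N}(t)$ is the average of

$$Z_i=e^{\mathrm i\beta_i}\big(e^{\mathrm i\alpha_i}-\mathrm Ee^{\mathrm i\alpha_i}\big).$$

Since $\Delta_{I_i}Z_i=Z_i$ and the projections commute,

$$|\mathrm EZ_i\bar Z_j|=\big|\mathrm E\,\Delta_{I_j}Z_i\,\overline{\Delta_{I_i}Z_j}\big|\le\tfrac12\big(\|\Delta_{I_j}Z_i\|_2^2+\|\Delta_{I_i}Z_j\|_2^2\big).$$

At most $4N+1$ intervals $I_j$ meet $I_i$, and for these $\|\Delta_{I_j}Z_i\|_2\le2$. For the others, deleting from $\beta_i$ its terms with sites in $I_j$ shows that $\|\Delta_{I_j}Z_i\|_2\le2\|\Delta_{I_j}\beta_i\|_2$. Each site lies in $2N+1$ intervals, so

$$\sum_j\|\Delta_{I_j}Z_i\|_2^2\le4(4N+1)+4(2N+1)|t|_1^2\sigma^2 .$$

The average of the $Z_i$ thus has second moment at most $CN(1+|t|_1^2\sigma^2)/n$. Integrate and sum as in (a). ∎

**Lemma 2.** *Assume A3. For every $\tau>0$ there is a $C_\tau$ such that, for every $L$ and every nonempty finite set $\mathcal C$ of unit vectors in $\mathbb R^L$,*
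$$\mathrm E\max_{w\in\mathcal C}\Big(\sum_{i=1}^Lw_i\varepsilon_i\Big)^2\le\tau L+C_\tau(1+\log\#\mathcal C).$$

*Proof.* Approximate $F$, with squared $L^2$ error at most $\tau/2$, by a bounded centred function of $a_{-N},\dots,a_N$. Call the resulting process $\varepsilon^\circ$. Split the indices into residue classes modulo $2N+1$ and apply Hoeffding's inequality in each class. This shows that $\sum_iw_i\varepsilon_i^\circ$ is sub-Gaussian, with a constant independent of $w$ and $L$. Apply the maximal inequality to these sums, and the Cauchy–Schwarz inequality to the remainder. ∎

We next define the deterministic part of a process. On a probability space with a measure-preserving shift, write $g_i$ for the shifts of $g\in L^2$. Let $\mathcal Z$ consist of those $g$ such that, for every $\eta>0$, there are $L$ and a codebook $\mathcal C\subset\mathbb R^L$ with

$$\#\mathcal C\le e^{\eta L},\qquad \mathrm E\operatorname{dist}^2\big((g_1,\dots,g_L),\mathcal C\big)\le\eta L. \tag{4}$$

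Membership depends only on the law of $(g_i)$. Concatenating words allows $L$ to be replaced by any multiple. By adding codebooks and using the triangle inequality, one sees that $\mathcal Z$ is a closed subspace containing the constants.

For a stationary process $X$ with finite variance, let $X^\flat$ be the orthogonal projection of $X_0$ on $\mathcal Z$ in the canonical space of $X$. Thus $X^\flat=\Phi(X)$, where $\Phi$ depends only on the law of $X$. Also $\mathrm EX^\flat=\mathrm EX_0$ and $\operatorname{Var}X^\flat\le\operatorname{Var}X_0$.

The next lemma restates classical facts about the Pinsker factor. For the use of conditionally independent copies, see Lesigne, Rittaud and de la Rue (2003).

**Lemma 3.** *(a) If $X^1,\dots,X^k$ are jointly stationary with finite variances, then $(\sum_jc_jX^j)^\flat=\sum_jc_j(X^j)^\flat$. (b) Under A3, $\varepsilon^\flat=0$.*

*Proof.* (a) Let $X$ be any linear combination of the $X^j$. It suffices to show that $X^\flat$ is also the projection of $X_0$ on the space $\mathcal Z$ of the joint process.

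Let $g$ belong to that space. Take copies of the process $(g_i)$ that are conditionally i.i.d. given $X$. They are jointly stationary with $X$, and each satisfies (4). Their averages at time zero converge in $L^2$ to $\mathrm E(g\mid X)$. Hence $\mathrm E(g\mid X)\in\mathcal Z$, and
$$\mathrm E[(X_0-X^\flat)g]=\mathrm E[(X_0-X^\flat)\mathrm E(g\mid X)]=0.$$

(b) Let $g\in\mathcal Z$. In the identity $L\,\mathrm Eg\varepsilon_0=\mathrm E\sum_{i\le L}g_i\varepsilon_i$, replace $(g_1,\dots,g_L)$ by its nearest word in (4). Lemma 2 gives

$$|\mathrm Eg\varepsilon_0|\le\sigma\sqrt\eta+(\|g\|_2+\sqrt\eta)\{\tau+C_\tau(L^{-1}+\eta)\}^{1/2}.$$

Let $L\to\infty$ along multiples, then $\eta\to0$, then $\tau\to0$. ∎

Lemmas 4 and 5 show that a nondegenerate function of low degree with very light tails must have an influential coordinate. On the discrete cube, results of this type are due to Dinur et al. (2007), and O'Donnell and Zhao (2016) sharpened them by decoupling. General innovations also allow rare large terms. Step 3 below deals with these.

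Write $[m]=\{1,\dots,m\}$. A *slice* in direction $j$ of an array $(c_r)_{r\in[m]^k}$ is the set of entries with a prescribed value of $r_j$. The *mass* of a set of entries is their sum of squares.

**Lemma 4.** *Fix $k\ge1$, $M>0$ and a finite function $\kappa$ with $\kappa(q)=o(\sqrt q)$. For all large $m$, no random array $(c_r)_{r\in[m]^k}$ has all of the following properties.*

*(i) Its law is unchanged when the sign of any slice is reversed.*

*(ii) For disjoint $J_1,\dots,J_R\subset[m]$, the subarrays indexed by $J_1^k,\dots,J_R^k$ are independent.*

*(iii) Every slice has expected mass $M/m$.*

*(iv) $\|\sum_rc_r\|_q\le\kappa(q)$ for every integer $q\ge2$.*

*Proof.* Suppose that such an array exists. The constants below do not depend on $m$. With independent random signs $x^j_u$, put

$$f=\sum_rc_r\,x^1_{r_1}\cdots x^k_{r_k}.$$

Let $N_q$ be the $L^q$ norm of $f$ over the signs, for a fixed array. By (i) and (iv), $\|N_q\|_q\le\kappa(q)$. The total mass $V=N_2^2$ satisfies $\mathrm EV=M$ and $\mathrm EV^2\le\kappa(4)^4$.

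*Step 1: a deterministic inequality.* Take $q$ disjoint families of slices in one direction, with masses $V_1,\dots,V_q$. We claim that

$$\sum_{j=1}^q\sqrt{V_j}\le2\cdot3^{k/2}N_q. \tag{5}$$

In this step only the signs are random. Let $f_j$ be the part of $f$ coming from family $j$. Averaging over the signs of the unused slices gives $\|\sum_jf_j\|_q\le N_q$.

For further independent signs $y_j$, the sum $\sum_jy_jf_j$ has the same law as $\sum_jf_j$. Given the $f_j$, it equals $\sum_j|f_j|$ with probability at least $2^{-q}$. Hence $\sum_j\mathrm E|f_j|\le2N_q$.

Iterating Khintchine's inequality gives $\mathrm Ef_j^4\le3^kV_j^2$. By Hölder's inequality, $\mathrm E|f_j|\ge3^{-k/2}\sqrt{V_j}$. This proves (5).

*Step 2: some entry is large with positive probability.* Call a slice light if its mass is at most $q^{-2}$. Let $V'$ be the total mass of the light slices in one direction. Distribute these slices among $q$ families, always adding to the family of least mass. Each family ends with mass at least $V'/q-q^{-2}$. Thus (5) gives $V'\le(1+CN_q^2)/q$, and so

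$$\mathrm EV'\le\{1+C\kappa(q)^2\}/q .$$

Fix $q$ so large that the right side is at most $M/(2k)$.

The entries that lie in no light slice then have expected mass at least $M/2$. There are at most $(q^2V)^k$ of them. Since $\mathrm EV^2\le C$, the Paley–Zygmund and Markov inequalities show that, with probability at least $c$, their mass exceeds $M/4$ while $V\le C$. Consequently there is an $\eta>0$, independent of $m$, such that

$$\sum_rw_r\ge\eta,\qquad\text{where }w_r=\Pr(|c_r|\ge\eta).$$

*Step 3: many entries can be large together.* Fix $R\ge3$. Assign the elements of $[m]$ independently and uniformly to sets $J_1,\dots,J_R$. The sum $W_j=\sum_{r\in J_j^k}w_r$ has mean at least $\eta R^{-k}$.

By (iii), the $w_r$ in any slice add up to at most $M/(m\eta^2)$. The events $\{r\in J_j^k\}$ and $\{r'\in J_j^k\}$ are independent unless $r'$ lies in one of at most $k^2$ slices determined by $r$. Hence $\operatorname{Var}W_j\le k^2M^2/(m\eta^4)$. For large $m$ we can therefore fix a partition with $W_j\ge\eta R^{-k}/2$ for every $j$.

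The number of $r\in J_j^k$ with $|c_r|\ge\eta$ has mean $W_j$ and is at most $V/\eta^2$. By the second moment method it is positive with probability at least $cR^{-2k}$. By (ii), all $R$ of these counts are positive with probability at least $(cR^{-2k})^R$.

On that event, apply (5) to the families of slices with $r_1\in J_j$. This gives $N_R\ge cR$. Taking $q'=\lceil R\log R\rceil\ge R$, we obtain

$$\kappa(q')\ge cR\,(cR^{-2k})^{R/q'}\ge c'R,$$

with $c'>0$ independent of $R$. For large $R$ this contradicts $\kappa(q')=o(\sqrt{R\log R})$. ∎

We need one more piece of notation. Partition $\mathbb Z$ into $k$ classes, and let $a^+$ and $a^-$ be independent copies of $a$. For $y\in\{\pm1\}^k$, let $a^y$ use the copy indicated by $y_j$ on class $j$. Put

$$DG=\sum_yy_1\cdots y_k\,G(a^y).$$

If $A$ misses a class, then $DG_A=0$. The remaining terms $G_A(a^y)$ are orthogonal for distinct pairs $(A,y)$. Therefore

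$$\|DG\|_2^2=2^k\sum_{A\text{ meets every class}}\|G_A\|_2^2,\qquad \|DG\|_q\le2^k\|G\|_q. \tag{6}$$

**Lemma 5.** *Suppose that functions $G_n(a)$ satisfy $\|G_n^{>p}\|_2\to0$ and $\sup_l\|\Delta_lG_n\|_2\to0$. Suppose also that $\limsup_n\|G_n\|_q\le\kappa(q)<\infty$ for all $q\ge2$, where $\kappa(q)=o(\sqrt q)$. Then $\operatorname{Var}G_n\to0$.*

*Proof.* Suppose not. Along a subsequence there is then a $k\in\{1,\dots,p\}$ such that $\|G_n^{>k}\|_2\to0$ while $\sum_{\#A=k}\|G_{n,A}\|_2^2$ has a positive limit.

For a partition of $\mathbb Z$ into $k$ classes, call $A$ transversal if it has exactly one site in each class. By considering a random partition, we can choose one for each $n$ in which the transversal sets carry at least a fraction $k!/k^k$ of that sum. Along a further subsequence,

$$2^k\sum_{A\text{ transversal}}\|G_{n,A}\|_2^2\to M>0 .$$

The share of this sum involving a given site $l$ is at most $2^k\|\Delta_lG_n\|_2^2$, which tends to zero uniformly in $l$. For any fixed $m$, we can therefore split each class into $m$ groups whose shares all tend to $M/m$.

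For $r\in[m]^k$, let $H_{n,r}$ be the sum of the $G_{n,A}$ over those transversal $A$ whose site in class $j$ lies in group $r_j$, for every $j$. Put $c_{n,r}=DH_{n,r}$. We check the properties in Lemma 4.

Exchanging $a^+$ and $a^-$ on one group reverses the sign of one slice, which gives (i). Subarrays on disjoint index sets use disjoint groups, which gives (ii). By (6), the expected mass of each slice tends to $M/m$.

Since $\|G_n^{>k}\|_2\to0$, equation (6) also gives, in $L^2$,

$$\sum_rc_{n,r}=DG_n+o(1),\qquad c_{n,r}=D\,\mathrm E(G_n\mid\text{the }k\text{ groups selected by }r)+o(1).$$

The main term in the second relation is bounded in $L^4$. So the arrays are tight and their squared entries are uniformly integrable. Any limit in law therefore satisfies (i)–(iii). By the first relation and Fatou's lemma, it satisfies (iv) with $2^k\kappa$ in place of $\kappa$. Since $m$ is arbitrary, this contradicts Lemma 4. ∎

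The next lemma is the main step.

**Lemma 6.** *Let $X^n$ have laws $Q_n\in\mathcal Q_p$ with $\sup_nv(Q_n)<\infty$, and suppose that $X^n$ converges in law to $X$. If $X^\flat$ has all moments and $\|X^\flat\|_q=o(\sqrt q)$, then $X^\flat=0$.*

*Proof.* The process $X$ is stationary and centred, with finite variance. Write $u=X^\flat=\Phi(X)$, so that $\mathrm Eu=0$. For each integer $j\ge2$, choose a bounded continuous function $\phi_j$ of finitely many coordinates with $\|\phi_j(X)-u\|_j\le1/j$. Regard $G_{n,j}=\phi_j(X^n)$ as a function of the innovations $a$. We verify the conditions of Lemma 5.

*Step 1: the degree.* Assign the sites of $\mathbb Z$ independently and uniformly to $p+1$ classes. For $y\in\{\pm1\}^{p+1}$, let $X^{n,y}$ be the process $X^n$ computed from $a^y$. These processes are jointly stationary, and each has law $Q_n$. No set of at most $p$ sites meets every class, so (6) gives

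$$\sum_yy_1\cdots y_{p+1}X^{n,y}=0 .$$

Pass to a subsequence along which they converge jointly in law to $(X^y)_y$. The limit is stationary and satisfies the same identity, and each $X^y$ has the law of $X$. Lemma 3(a) now yields

$$\sum_yy_1\cdots y_{p+1}\Phi(X^y)=0.$$

It follows that $\limsup_n\|DG_{n,j}\|_2\le2^{p+1}/j$, where the norm includes the random partition. Every set of more than $p$ sites meets all the classes with probability at least $(p+1)!/(p+1)^{p+1}$. Hence (6) gives

$$\limsup_n\|G_{n,j}^{>p}\|_2\le C/j. \tag{7}$$

Here and in Step 2, $C$ depends only on $p$ and $\|u\|_2$.

*Step 2: the influences.* Fix $j$ and $\eta\in(0,1)$, and let $B=\sup|\phi_j|$. Write $G=G_{n,j}$, and let $G^{(i)}$ be its shift by $i$. Take $L$ and $\mathcal C$ from (4) for $u$, and truncate the entries of the words to $[-B,B]$. Let $w^*$ be the word nearest to $(G^{(1)},\dots,G^{(L)})$. Truncation does not increase the distance to a vector in $[-B,B]^L$. Weak convergence therefore gives

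$$\limsup_n\Big(\frac1L\sum_{i=1}^L\mathrm E(G^{(i)}-w_i^*)^2\Big)^{1/2}\le\sqrt\eta+\frac1j. \tag{8}$$

Fix a site $l$ and put $h_i=\Delta_{l+i}G^{(i)}$. Then $\mathrm EG^{(i)}h_i=\|\Delta_lG\|_2^2$ for every $i$.

Partition the sites $l+1,\dots,l+L$ into $R$ classes. Let $\tilde h_i$ be $h_i$ averaged over the *other* sites in the class of $l+i$. Under a uniformly random partition, a set of at most $p$ sites containing $l+i$ has a second site in that class with probability at most $p/R$. So some partition satisfies

$$\frac1L\sum_i\|h_i-\tilde h_i\|_2^2\le\frac pR\|G\|_2^2+\|G^{>p}\|_2^2. \tag{9}$$

Fix a class $J$ and condition on the innovations outside it. The $\tilde h_i$ with $l+i\in J$ are then independent, centred and bounded by $2B$. Hoeffding's maximal inequality gives

$$\mathrm E\max_{w\in\mathcal C}\sum_{l+i\in J}w_i\tilde h_i\le2B^2\sqrt{2\eta L\,\#J}.$$

Summing over the classes, we get $\mathrm E\sum_iw_i^*\tilde h_i\le3B^2L\sqrt{R\eta}$.

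Now use the decomposition

$$G^{(i)}h_i=(G^{(i)}-w_i^*)h_i+w_i^*(h_i-\tilde h_i)+w_i^*\tilde h_i .$$

Average over $i$ and take expectations. Bound the first two terms by the Cauchy–Schwarz inequality and (7)–(9). None of the bounds depends on $l$, so

$$\limsup_n\sup_l\|\Delta_lG_{n,j}\|_2^2\le C\big(\sqrt\eta+j^{-1}+R^{-1/2}\big)+3B^2\sqrt{R\eta}.$$

Letting $\eta\to0$ and then $R\to\infty$ shows that the left side is at most $C/j$.

*Step 3: conclusion.* Choose $n_j$ increasing fast enough that $G_j=G_{n_j,j}$ satisfies

$$\|G_j^{>p}\|_2\to0,\qquad\sup_l\|\Delta_lG_j\|_2\to0,\qquad\operatorname{Var}G_j\to\operatorname{Var}u,$$

and $\|G_j\|_q\to\|u\|_q$ for every $q$. Lemma 5 gives $\operatorname{Var}u=0$, and hence $u=0$. ∎

**Proof of Theorem 1.** *Upper bound, and part (b).* Let $w$ be the unit vector in the direction of $s-\bar s$, chosen arbitrarily if $s$ is constant. Put $\xi_n=n^{-1/2}\sum_iw_i\varepsilon_i$. By Lemma 2, $\mathrm E\xi_n^2\to0$ uniformly in $s$. By the ergodic theorem, $\operatorname{var}(\varepsilon)\to\sigma^2$. We have

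$$\operatorname{var}(Y)=P_n+2\sqrt{P_n}\,\xi_n+\operatorname{var}(\varepsilon)\ge\operatorname{var}(\varepsilon)-\xi_n^2. \tag{10}$$

So $\sigma^2<\operatorname{var}(Y)+1$ with probability tending to one, uniformly in $s$.

Under A4(ii), Lemma 1(a) and Markov's inequality show that $(s,Q_\varepsilon)$ is feasible in (3) with probability tending to one, uniformly in $s$. This proves (b).

Under A4(i), Lemma 1(b) shows the same for $(Y-\varepsilon^N,Q^N)$. Here $Q^N\in\mathcal Q_1$, $v(Q^N)\le\sigma^2$ and $n^{-1}\mathrm E|Y-\varepsilon^N-s|^2=\theta(N)^2\to0$.

Under A2 the sequence $P_n$ is bounded. In both cases, therefore,

$$\hat P_n\le P_n+o_p(1),\qquad\operatorname{var}(Y)=P_n+\sigma^2+o_p(1). \tag{11}$$

*Limits of the signal.* By A2, every subsequence has a further subsequence along which $\mu_s$ converges to the law of a stationary process $S$, and $P_n\to\operatorname{Var}S_0$. Moreover $\mathrm Ee^{\lambda S_0^2}<\infty$ for every $\lambda$. The inequality $|z|^q\le\{q/(2e\lambda)\}^{q/2}e^{\lambda z^2}$ then gives $\|S_0\|_q=o(\sqrt q)$.

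We check that $S_0\in\mathcal Z$. Take $\eta$, $L$ and $x$ as in A1, and let $L'=RL$. A window of $x$ of length $L'$ that lies within the complete blocks is determined by its offset and by at most $R+1$ blocks. Together with the zero word, these windows form a codebook $\mathcal C_n$ of size at most $1+Le^{\eta L(R+1)}$. For large $R$ this is at most $e^{2\eta L'}$.

The remaining cyclic windows are bounded in number, and we match them to the zero word. Since $\max_is_i^2=o(n)$, the mean squared distance to $\mathcal C_n$ under $\mu_s$ is at most $\eta L'+o(1)$. Along a subsequence, each word converges or escapes to infinity. By Skorokhod's representation and Fatou's lemma, the finite limits form a codebook satisfying (4) for $S_0$, with $2\eta$ in place of $\eta$. Thus $S^\flat=S_0$.

*Lower bound.* Suppose that $\Pr(\hat P_n<P_n-c)\ge c$ along a subsequence, for some $c>0$. Pass to a limit $S$ as above, and take it independent of $\varepsilon$. Since $\theta(N)\to0$, Lemma 1(a) shows that $\mu_Y$ converges in probability to the law of $S+\varepsilon$.

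Using (11) and selecting one suitable outcome for each $n$, we obtain nonrandom $x_n\in\mathbb R^n$ and $Q_n\in\mathcal Q_p$ such that

$$\operatorname{var}(x_n)<P_n-c,\qquad\sup_nv(Q_n)<\infty,\qquad\mu_{x_n}*Q_n\to\text{law of }S+\varepsilon .$$

The $Q_n$ are tight, and hence so are the $\mu_{x_n}$. Taking limits along a subsequence gives independent stationary processes $T$ and $X$, where $X$ is as in Lemma 6 and

$$T+X\overset d=S+\varepsilon,\qquad\operatorname{Var}T_0\le\operatorname{Var}S_0-c. \tag{12}$$

By Lemma 3,

$$T^\flat+X^\flat=(T+X)^\flat\overset d=(S+\varepsilon)^\flat=S_0 .$$

The variables $T^\flat$ and $X^\flat$ are functions of $T$ and $X$ respectively, so they are independent. Also $\mathrm EX^\flat=0$. Jensen's inequality gives

$$\|X^\flat\|_q\le\|S_0-\mathrm ES_0\|_q=o(\sqrt q).$$

Lemma 6 shows that $X^\flat=0$. Hence $\operatorname{Var}S_0=\operatorname{Var}T^\flat\le\operatorname{Var}T_0$, which contradicts (12).

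Together with (11), this proves $\hat P_n-P_n\to0$ and $\hat\sigma^2_n\to\sigma^2$ in probability. The statement about the SNR follows. ∎

**Proof of Theorem 2.** For each $L$ allowed in the definition of $\mathcal X_n$, there are $(2L^2+1)^L=n^{o(1)}$ possible blocks, and hence $e^{o(n)}$ sets of blocks. So, for fixed $\eta\in(0,1)$ and large $n$, at most $e^{2\eta n}$ vectors in $\mathcal X_n$ have $h\le\eta$.

For large $n$ there is a nonrandom $x\in\mathcal X_n$ with $h(x)\le\eta$ and $|s-x|^2\le\eta n$. To construct it, apply A1 with $\eta/4$ and replace $L$ by a large fixed multiple. Then truncate and round the entries, and set the incomplete block to zero. Assumption A2 controls the added error.

By Theorem 1, the criterion in Step 3 of the algorithm is at most $2\eta+2\sigma\sqrt\eta+o_p(1)$ at this $x$. Since $\eta$ is arbitrary, its minimum is $o_p(1)$. Therefore

$$h(\hat s)=o_p(1),\qquad|Y-\hat s|^2\le|\varepsilon|^2+o_p(n).$$

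It follows that $|\hat s-s|\le(2\sigma+o_p(1))\sqrt n$ and

$$|\hat s-s|^2\le2\langle\hat s-x,\varepsilon\rangle+2\langle x-s,\varepsilon\rangle+o_p(n).$$

With probability tending to one, $\hat s-x$ lies in a nonrandom set of at most $e^{2\eta n}$ vectors. Applying Lemma 2 to their directions gives

$$n^{-1}|\hat s-s|^2\le(4\sigma+4)\,\Xi_n+2\sigma\sqrt\eta+o_p(1),\qquad\limsup_n\mathrm E\,\Xi_n^2\le\tau+2C_\tau\eta .$$

Let $\eta\to0$ and then $\tau\to0$. ∎

**Proof of Corollary 2.** By the triangle inequality, both squared errors in block $t$ are at most $b^{-1}\sum_{i=t}^{t+b-1}(\hat s_i-s_i)^2$. Each index lies in at most $b$ blocks. The maximum in the statement is thus at most $4n^{-1}|\hat s-s|^2$, and Theorem 2 applies.

Now let $b\to\infty$ and choose $t$ uniformly at random. Then $V_{b,t}\to\sigma$ in probability by the ergodic theorem, and $U_{b,t}=O_p(1)$ by A2. The first assertion gives $\hat U_{b,t}/\hat V_{b,t}-U_{b,t}/V_{b,t}=o_p(1)$. This implies the claim about the Lévy distance. ∎

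**Proof of Theorem 3.** Let $s_i^\circ=\cos(2\pi i/n)$, so that $\operatorname{var}(s^\circ)=1/2$ for $n\ge3$. Let $\varepsilon$ be i.i.d. with mean zero and variance one. For each $k$ we shall choose a centred, stationary, finitely dependent process $\zeta^k$ with variance $v_k>0$, independent of $\varepsilon$, such that $\varepsilon+\zeta^k$ is an admissible noise.

The record $s^\circ+\zeta^k+\varepsilon$ can be read in two ways. In the first, $\zeta^k$ is part of the noise, and the power ratio is $1/\{2(1+v_k)\}$. In the second, a realization $z$ of $\zeta^k$ is part of the signal. Since $\operatorname{var}(s^\circ+\zeta^k)\to1/2+v_k$ in probability, the second SNR exceeds the first by at least $d_k=10\log_{10}(1+v_k)$, with probability tending to one.

Suppose that $T_n$ is consistent under the first reading for every $k$. Choose $n_k$ increasing sufficiently fast. By Fubini's theorem there is a realization $z^k\in\mathbb R^{n_k}$ such that, with signal $s^\circ+z^k$ and noise $\varepsilon$,

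$$\Pr\big(|T_{n_k}-\mathrm{SNR}_{n_k}|\ge d_k/2\big)\ge1/2. \tag{13}$$

By the ergodic theorem, we may also require that finitely many prescribed empirical averages of $z^k$ lie within $1/k$ of their expectations. Define the signal to be $s^\circ+z^k$ when $n=n_k$, and $s^\circ$ otherwise. It remains to choose the processes so that this signal is admissible.

(a) Let $\varepsilon$ consist of random signs, and let $\zeta^k_i=\operatorname{sign}(\xi_i+\dots+\xi_{i+2k})$ for further random signs $\xi_i$. Then $v_k=1$ and $\mathrm E(\zeta^k_1-\zeta^k_0)^2\to0$. Prescribe the average of $(z_{i+1}-z_i)^2$. The resulting signal is slowly varying and bounded by 2.

(b) Let $\varepsilon_i$ and $\xi_i$ be standard normal, and let $\zeta_i^k=(v/k)^{1/2}(\xi_{i+1}+\dots+\xi_{i+k})$ with $0<v<1/(4\lambda)$. Then $\varepsilon+\zeta^k$ is Gaussian and finitely dependent, hence a moving average of finite order. Prescribe the averages of $(z_{i+1}-z_i)^2$ and of $\exp(2\lambda z_i^2)$. Their expectations are $2v/k$ and $(1-4\lambda v)^{-1/2}$. The signal is therefore slowly varying and satisfies the required tail bound.

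(c) Let $\varepsilon$ consist of random signs. Let $\zeta^k$ be i.i.d., equal to a random sign with probability $v$ and to zero otherwise. For small $v$, at most $e^{h_0L/2}$ words in $\{0,\pm1\}^L$ have $2vL$ or fewer nonzero entries. The probability that a block has more tends to zero as $L\to\infty$. Prescribe the frequency of these exceptional $L$-blocks for every $L\le k$. Replacing them by zero, and adding a code for $s^\circ$, gives the required version of A1.

In these three cases $d_k$ is a positive constant, so (13) contradicts consistency.

(d) Let $\varepsilon$ consist of random signs, and let $\zeta^k$ consist of random signs divided by $k$. The resulting signal is bounded and slowly varying. Choose $n_k$ so large that also $r_{n_k}\le d_k/k$. Then (13) shows that the error is not $O_p(r_n)$. ∎
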